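# Maximizing Product Adoption When Opinions Depend on Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In viral marketing, hearing about a product, buying it and recommending it are different events. The LT-C model of Bhagat, Goyal and Lakshmanan separates them, and its main theorem states that the expected number of adoptions is monotone and submodular in the seed set. That theorem assumes that a user's rating and her decision to adopt are independent of her activation threshold.

We remove this assumption, keeping different users independent, and determine exactly which joint laws of threshold, rating and adoption guarantee submodularity on every network. For LT-C with uniform thresholds, the condition is that neither the adoption probability nor the mean rating increases with the threshold. Our positive result allows all monotone activation functions with diminishing returns, so it also extends the theorem of Mossel and Roch.

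We then treat dependence in the opposite direction, for linear activation, uniform thresholds and explicitly tabulated laws. Suppose that the odds of adopting, and of reaching any given rating, rise with the threshold by at most a fixed rational factor $\gamma>1$, and that some user adopts with constant probability when seeded. For $n$ users, we give a randomized $O(n^{1-1/\gamma})$-approximation and show that approximation within $n^{1-1/\gamma-\epsilon}$ is NP-hard.

**General Terms:** Algorithms, Theory.

**Keywords:** Product adoption, Submodularity, Threshold models, Hardness of approximation.

## 1. INTRODUCTION

A viral marketing campaign approaches $k$ users and relies on word of mouth to reach the rest. In the Linear Threshold (LT) model of Kempe et al. [9], a user becomes active when the influence of her active neighbors reaches a random threshold. Bhagat et al. [2] observed that an active user need not buy the product or like it. In their LT-C model she is colored green (she adopts and rates), blue (she promotes without adopting) or red (she inhibits), and her rating scales the influence she exerts. Their main theorem [2, Theorem 2] shows that the expected number of green users is monotone and submodular. Greedy seeding therefore gives a $(1-1/e-\epsilon)$-approximation.

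In LT-C, the color is drawn independently of the threshold. Yet both reflect the same user's attitude to the product, and they can be related in either direction.

**Example 1.** Ana finds that a new camera suits her needs. One mention convinces her, and she buys it and praises it. Had it suited her less, she would have needed more persuasion and written a cooler review. □

**Example 2.** Raj examines some products closely and others casually. In the first case he is harder to convince, but his eventual endorsement is stronger. □

The second example has an empirical counterpart: Aral and Walker [1] found influential users to be less susceptible to influence. Which forms of dependence preserve submodularity, and how well can seeds be chosen under the others? We make the following contributions, assuming throughout that different users are independent.

- We define *regular* joint laws of threshold, rating and adoption. We prove that they give a monotone submodular spread on every network, for all monotone activation functions with diminishing returns (Theorem 2). This contains the theorem of [2], and its general form (Proposition 1) contains that of Mossel and Roch [13].
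- We show that the class cannot be enlarged: a single user with any irregular law destroys submodularity on some network (Theorem 4). With three colors and uniform thresholds, a law is regular exactly when the adoption probability and the mean rating are nonincreasing in the threshold (Corollary 1).
- For linear activation, uniform thresholds and tabulated laws, we measure dependence of the second kind by an odds ratio $\gamma\ge1$. We find seeds with spread at least $(1-1/e-\epsilon)\,n\,(\mathrm{OPT}/n)^\gamma$. For fixed $\gamma$, this gives an $O(n^{1-1/\gamma})$-approximation if some user adopts with constant probability when seeded (Theorem 3). For rational $\gamma>1$, both exponents are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1).

The original LT-C model has $\gamma=1$, where our ratio equals that of [2]. The improvement is in the range of models for which the guarantee holds.

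Section 2 discusses earlier work. Section 3 contains the model, the hardness result, the main theorem and the algorithms. Section 4 examines the regularity condition, and Section 5 concludes.

## 2. BACKGROUND AND RELATED WORK

**Background.** A set function is submodular if the marginal gain of an element does not increase as the set grows. For a nonnegative monotone submodular function under a cardinality constraint, the greedy algorithm achieves ratio $1-1/e$ [14].

Since ratings are real numbers, we use a standard continuous version of this notion (see [3]). Write $\Delta_hF(z)=F(z+h)-F(z)$. Call a Borel function $F:\mathbb R_+^d\to\mathbb R$ *DR*, for monotone with diminishing returns, if
$$\Delta_hF(z)\ge0\quad\text{and}\quad\Delta_h\Delta_{h'}F(z)\le0\qquad\text{for all }z,h,h'\ge0 .$$
Its restriction to $\{0,1\}^d$ is then monotone and submodular. For $d=1$, DR means nondecreasing and concave.

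DR functions are closed under nonnegative combinations, expectations, addition of constants, and substitutions $z\mapsto a+Mz$ with $a,M$ entrywise nonnegative. If $F\ge0$ is DR and $\psi$ is nondecreasing and concave, then $\psi\circ F$ is DR. Indeed, as $z$ grows, the interval $[F(z),F(z+h)]$ moves to the right and gets shorter.

**Related Work.** The closest result is due to Mossel and Roch [13]. Suppose thresholds are independent and uniform, and the activation functions and the payoff are monotone submodular functions of the active set. They prove that the expected payoff is monotone and submodular in the seeds. They also treat other threshold distributions and show that local submodularity is necessary.

Kagan et al. [8] state the resulting characterization for linear activation: the threshold distribution functions must be concave. This is the case of our Theorems 2 and 4 in which every user adopts with the top rating. Demaine et al. [6] extend submodularity to partial incentives. Chen et al. [5] conjectured an extension of [13] to higher-order differences, which Chen [4] recently proved. Lu and Lakshmanan [12] add valuations, independent of the thresholds, to LT.

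In these results, the influence exerted by an active user does not depend on her threshold. Independent colors can be added by conditioning on them. Section 4 shows why this fails for dependent colors, and why the live edge method of [2, 9] also fails.

Li et al. [10] and Schoenebeck and Tao [16] show that small local violations of submodularity can be amplified into polynomial inapproximability. Theorem 1 follows this idea, with an amplifier designed to reach the exact exponent.

We borrow several other tools. Revealing thresholds only as needed, and exploring the threshold interval from both ends, come from [13]. Optimizing a submodular lower bound is part of the sandwich method of [11]. Recursing on the network with one user deleted is familiar for LT [7]. The functions $\min(\cdot,t)$ are the usual tests for the increasing concave order [17], and bounding dependence by an odds ratio follows sensitivity analysis [15].

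## 3. PROPOSED FRAMEWORK

### 3.1 LT-C Model with Dependent Colors

Let $V$ be a set of $n$ users. User $v$ has a random *type* $(\theta_v,\rho_v,y_v)$, consisting of a threshold $\theta_v\in(0,1]$, a normalized rating $\rho_v\in[0,1]$ and an adoption indicator $y_v\in\{0,1\}$. Types of different users are independent. The three components of one type may have any joint law.

The state is a vector $z$, with $z_v=\rho_v$ if $v$ is active and $z_v=0$ otherwise. Each user has a DR activation function $f_v:\mathbb R_+^V\to\mathbb R_+$ with $f_v(0)=0$. The seeds are active at the start, and any other user becomes active once $f_v(z)\ge\theta_v$. By monotonicity, the final active set does not depend on the order of activations. A user *adopts* if she is active and $y_v=1$.

Activation is *linear* if
$$f_v(z)=\sum_{u\ne v}w_{u,v}z_u,\qquad w_{u,v}\ge0,\qquad\sum_{u\neq v} w_{u,v}\le1 .$$

A *three-color instance* has linear activation and uniform thresholds. Given $\theta_v=\theta$, user $v$ is

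- green, with $(\rho_v,y_v)=(r_v,1)$ for a fixed $r_v$, with probability $\lambda_v(\theta)$;
- blue, with $(\rho_v,y_v)=(1,0)$, with probability $(1-\lambda_v(\theta))\mu_v(\theta)$;
- red, with $(\rho_v,y_v)=(0,0)$, otherwise.

LT-C is the case where $\lambda_v$ and $\mu_v$ are constant.

**Definition 1.** The law of $v$'s type is *regular* if the functions
$$A_v(x)=E\big[y_v\mathbf 1\{\theta_v\le x\}\big]\quad\text{and}\quad R_v^t(x)=E\big[\min(\rho_v,t)\mathbf 1\{\theta_v\le x\}\big],\quad t\in(0,1],$$
are concave on $[0,1]$.

These functions are nondecreasing and constant for $x\ge1$, so they are then concave on $\mathbb R_+$. In LT-C they are linear on $[0,1]$.

To quantify irregularity, put
$$\lambda_v(\theta)=\Pr[y_v=1\mid\theta_v=\theta],\qquad p_v(t\mid\theta)=\Pr[\rho_v\ge t\mid\theta_v=\theta].$$
An instance is *tabulated* if activation is linear, thresholds are uniform, and the input divides $(0,1]$, for each user, into finitely many intervals and lists a finite distribution of $(\rho_v,y_v)$ for each interval. All numbers are rational.

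**Definition 2.** For $\gamma\ge1$, a tabulated instance is *$\gamma$-bounded* if each of the functions $q=\lambda_v$ and $q=p_v(t\mid\cdot)$ satisfies
$$q(\theta)\,(1-q(\theta'))\le\gamma\,q(\theta')\,(1-q(\theta))\qquad\text{whenever }\theta'\le\theta .$$

Thus the odds may fall arbitrarily as the threshold grows, but may rise by a factor of at most $\gamma$.

### 3.2 Maximizing Product Adoption

The *spread* $\sigma(S)$ is the expected number of adopters when the seed set is $S$.

**Problem 1.** *Given an instance and a budget $k\ge1$, find a set $S$ of at most $k$ users that maximizes $\sigma(S)$.*

Write OPT for the optimum. We first show that some restriction on the dependence is needed, even if the color probabilities are almost constant.

**Theorem 1.** *Fix a rational $\gamma>1$ and $\epsilon,\delta\in(0,1/2)$ with $2\epsilon<1-1/\gamma$. On $\gamma$-bounded instances it is NP-hard to distinguish $\mathrm{OPT}\ge n^{1-1/\gamma-\epsilon}$ from $\mathrm{OPT}\le n^\epsilon$. In the first case it is NP-hard to find a feasible set with spread above $n^\epsilon$.*

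*This holds for acyclic three-color instances in which each $\lambda_v$ is identically $0$ or $1$, and each $\mu_v$ is nondecreasing with values in $[1-\delta,1]$.*

PROOF. We reduce from CLIQUE. Let the graph have $m$ vertices, and let $2\le k\le m$ be the required clique size, which is also our budget. We may assume that $m$ is large. Implicit constants depend only on $\gamma,\epsilon,\delta$.

*Constants.* For a small rational $\eta>0$, let $\mu_1=1-\eta$ and $\mu_0=\mu_1/(\mu_1+\gamma\eta)$. The odds of $\mu_1$ are $\gamma$ times those of $\mu_0$. As $\eta\to0$, we have $\mu_0\to1$ and $\ln\mu_1/\ln\mu_0\to1/\gamma$. We can therefore fix $\eta$, and then a rational $s>0$, so that
$$\mu_0\ge1-\delta,\qquad\mu_0+s<\mu_1-s,\qquad\beta:=\frac{\ln(\mu_1-s)}{\ln(\mu_0+s)}\le\frac1\gamma+\frac\epsilon2 .$$

A *relay with breakpoint $x_0$* is a user with $\lambda\equiv0$, with $\mu(\theta)=\mu_0$ for $\theta\le x_0$, and with $\mu(\theta)=\mu_1$ otherwise. Under influence $x\le 1$, she is active and blue with probability
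$$\mu_0x+(\mu_1-\mu_0)(x-x_0)_+ .\tag{1}$$

*The first layer.* Let $B=m^{\lceil8/\epsilon\rceil}$ and $N=m(m-1)B$. For each vertex create a user who has no in-neighbors and is always blue.

Layer $0$ consists of $N$ relays with breakpoint $1/2$, two groups of size $B$ for each pair $\{i,j\}$ of vertices. If the pair is an edge, the first group has in-neighbors $i$ and $j$, and the second has none. Otherwise the first group has in-neighbor $i$ and the second has in-neighbor $j$. All these weights are $1/2$.

Suppose a set $C$ of vertex users is seeded and spans $e(C)$ edges. By (1), the expected number of blue relays it activates in layer $0$ is
$$\tfrac B2\big[(m-1)|C|\mu_0+e(C)(\mu_1-\mu_0)\big].$$
Let $K$ be this value for $|C|=k$ and $e(C)=\binom k2$, and put $D_0=B(\mu_1-\mu_0)/6$. If $|C|\le k$ and $C$ is not a $k$-clique, the value is at most $K-3D_0$.

*The amplifier.* Define
$$\kappa=D_0/N,\quad\tau=\kappa s/3,\quad T_0=K-2D_0,\quad T_{i+1}=(1+\tau)\mu_0T_i,\quad D_{i+1}=(\mu_1-s)D_i .$$
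Then $\kappa,\tau=\Theta(m^{-2})$ and $B/2\le T_0\le N$. Since $(1+\tau)\mu_0\le\mu_0+s<\mu_1-s$, we have $D_i\ge\kappa T_i$ for all $i$.

Let $L$ be the last index with $T_L\ge m^5$. Then $T_L<2m^5$ and $(\mu_0+s)^L\ge T_L/T_0\ge1/N$. Consequently
$$L=O(\log N),\qquad D_L=D_0(\mu_0+s)^{\beta L}\ge\kappa N^{1-\beta}.\tag{2}$$

For $0\le i<L$, layer $i+1$ consists of $N$ relays with breakpoint $T_i/N$. Layer $L+1$ consists of $N$ users who are always green. Each user in layers $1,\dots,L+1$ receives weight $1/N$ from every user in the preceding layer. The instance has polynomial size and the stated form, and $N\le n=O(N\log N)$.

Fix a feasible seed set $S$. Let $X_i$ count the active blue users in layer $i$. Let $\tilde X_i$ count the blue users in that layer whose thresholds are reached. Then
$$\tilde X_i\le X_i\le\tilde X_i+k,\qquad E[X_L]\le\sigma(S)\le E[X_L]+k .$$
For $i<L$, given the earlier layers, $\tilde X_{i+1}$ is binomial with mean $\mu_0X_i+(\mu_1-\mu_0)(X_i-T_i)_+$. By Hoeffding's inequality, $\tilde X_0$ is within $D_0/2$ of its mean except with probability $2e^{-D_0^2/(2N)}=e^{-\Omega(m)}$.

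*If $S$ is not a $k$-clique of vertex users.* Since $k\le D_0/2$, we have $X_0\le T_0$ except with probability $e^{-\Omega(m)}$. Given $X_i\le T_i$ with $i<L$, the Chernoff bound yields $\tilde X_{i+1}\le(1+\tau/2)\mu_0T_i$, except with probability $e^{-\Omega(\tau^2m^5)}=e^{-\Omega(m)}$. Since $k\le\tau\mu_0T_i/2$, this implies $X_{i+1}\le T_{i+1}$. Hence
$$\sigma(S)\le2m^5+k+N(L+1)e^{-\Omega(m)}\le n^\epsilon .$$

*If $S$ is a $k$-clique of vertex users.* Now $X_0\ge T_0+D_0$ except with probability $e^{-\Omega(m)}$. Given $X_i\ge T_i+D_i$ with $i<L$, the Chernoff bound yields, except with probability $e^{-\Omega(m)}$,
$$X_{i+1}\ge(1-\tau)(\mu_0T_i+\mu_1D_i)\ge T_{i+1}+(\mu_1-\tau-2\tau/\kappa)D_i\ge T_{i+1}+D_{i+1}.$$
So $\sigma(S)\ge D_L/2$. By (2) and $m^2\le N^{\epsilon/4}$, this is $\Omega(N^{1-1/\gamma-3\epsilon/4})$, which exceeds $n^{1-1/\gamma-\epsilon}$ for large $m$. □

Our main theorem shows that regular laws behave very differently.

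**Theorem 2.** *If all type laws are regular and all activation functions are DR, then $\sigma$ is monotone and submodular.*

We need two properties of regular laws.

**Lemma 1.** *Let the law of $v$'s type be regular.*

*(a) If $\psi$ is nondecreasing and concave on $[0,1]$ with $\psi(0)=0$, then $R_v^\psi(x)=E[\psi(\rho_v)\mathbf 1\{\theta_v\le x\}]$ is nondecreasing and concave on $\mathbb R_+$.*

*(b) If $x_0\geq 0$ and $\Pr[\theta_v>x_0]>0$, then the law of $(\theta_v-x_0,\rho_v,y_v)$ given $\theta_v>x_0$ is regular.*

PROOF. (a) The piecewise linear interpolation of $\psi$ on a uniform grid is a nonnegative combination of functions $\min(\cdot,t)$. As the grid is refined, these interpolations converge to $\psi$ pointwise and boundedly. The claim follows by dominated convergence.

(b) Each function $F$ in Definition 1 is replaced by $x\mapsto(F(x_0+x)-F(x_0))/\Pr[\theta_v>x_0]$, which is concave. □

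We prove a more general statement that is suited to induction. A *system* consists of finitely many users with independent regular types, nonnegative DR functions $f_v(z,e)$, and a DR payoff $H(z,e)$. Here $e\in\mathbb R_+^d$ is an external input, and DR refers to all coordinates of $(z,e)$ jointly. All users start inactive, and $v$ becomes active once $\theta_v\le f_v(z,e)$. Let $z^*(e)$ be the final state.

**Proposition 1.** *In every system, $e\mapsto E[H(z^*(e),e)]$ is DR.*

PROOF. We use induction on the number of users, for all $d$ at once. With no users there is nothing to prove.

Give each $f_v$ its own copy $e_v$ of the input, and give $H$ a copy $e_0$. Let $\Phi$ be the expected payoff as a function of all the copies. It suffices to show that $\Phi$ is DR, since setting the copies equal preserves this property.

For fixed types the final state is nondecreasing in all inputs, so $\Phi$ is nondecreasing. By telescoping, it remains to prove
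$$\Delta_h\Delta_{h'}\Phi\le0\tag{3}$$
when each of $h,h'\ge0$ is supported on a single copy.

If one of them, say $h$, is supported on $e_0$, then (3) holds for every choice of types. Indeed, $\Delta_hH(z,e_0)$ is nonincreasing in $(z,e_0)$, and adding $h'$ can only raise $(z^*,e_0)$. From now on $e_0$ is fixed and omitted.

*Pinning.* Let $P$ be a nonempty set of users, and fix the inputs of the other users. For $c\in\mathbb R_+^P$, run the process on the other users with the coordinates in $P$ held at $c$. Let $Z(c)$ be the final state, and let $J(c)$ be the set of active users outside $P$. Let $\mathcal F_c$ consist of $J(c)$ and the types of its members. We claim that
$$c'\mapsto E\big[H(Z(c+c'))\mid\mathcal F_c\big]\quad\text{is DR on }\mathbb R_+^P.\tag{4}$$

The event $J(c)=J$ says two things. First, the users of $J$ all become active when the process is restricted to them, which depends only on their types. Second, every user $j\notin J\cup P$ has $\theta_j>x_j$, where $x_j$ is the value of $f_j$ in the resulting state. Thus, given $\mathcal F_c$, the remaining types are independent, and each is conditioned only on $\theta_j>x_j$.

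By monotonicity, $Z(c+c')$ can be computed by raising the pinned coordinates and continuing from $Z(c)$. Subtract $x_j$ from both $\theta_j$ and $f_j$, and measure the state from $Z(c)$. By Lemma 1(b), the continuation is a system with input $c'$. It has fewer users, so the induction hypothesis gives (4).

*Case 1: both $h$ and $h'$ are supported on $e_v$.* Pin $P=\{v\}$ and put
$$\psi(c)=E\big[H(Z(c))-H(Z(0))\mid\mathcal F_0\big].$$
By (4), $\psi$ is nondecreasing and concave, and $\psi(0)=0$.

In the unpinned process, the final state is $Z(\rho_v)$ if $\theta_v\le f_v(Z(0),e_v)$, and $Z(0)$ otherwise. The pinned process does not involve $v$'s type or $e_v$. Hence
$$\Phi=E\Big[H(Z(0))+R_v^\psi\big(f_v(Z(0),e_v)\big)\Big].$$
By Lemma 1(a), this is DR in $e_v$.

*Case 2: $h$ is supported on $e_u$ and $h'$ on $e_v$, with $u\ne v$.* Pin $P=\{u,v\}$. For $i,j\in\{0,1\}$, let $Z_{ij}=Z(i\rho_u,j\rho_v)$ and $H_{ij}=H(Z_{ij})$. These do not depend on $e_u$ or $e_v$. Define
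$$a=\mathbf 1\{\theta_u\le f_u(Z_{00},e_u)\},\qquad a'=\mathbf 1\{\theta_u\le f_u(Z_{01},e_u)\},$$
$$b=\mathbf 1\{\theta_v\le f_v(Z_{00},e_v)\},\qquad b'=\mathbf 1\{\theta_v\le f_v(Z_{10},e_v)\}.$$
Then $a\le a'$ and $b\le b'$. In the unpinned process, $u$ becomes active exactly when $a=1$ or $ba'=1$. Likewise, $v$ becomes active exactly when $b=1$ or $ab'=1$. Checking the four values of $(a,b)$ gives
$$\begin{aligned}H(z^*)={}&H_{00}+a(H_{10}-H_{00})+b(H_{01}-H_{00})\\&+ab\,(H_{11}-H_{10}-H_{01}+H_{00})\\&+a(b'-b)(H_{11}-H_{10})+b(a'-a)(H_{11}-H_{01}).\end{aligned}$$
Apply $\Delta_h\Delta_{h'}$. The first line vanishes, because none of its terms depends on both $e_u$ and $e_v$.

The second line becomes
$$(\Delta_ha)(\Delta_{h'}b)(H_{11}-H_{10}-H_{01}+H_{00}).$$
Condition on $\mathcal F_{(0,0)}$ and the types of $u$ and $v$. The first two factors are then fixed and nonnegative. By (4), the last factor has nonpositive conditional expectation.

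The first term of the third line becomes
$$(\Delta_ha)(\Delta_{h'}b'-\Delta_{h'}b)(H_{11}-H_{10}).\tag{5}$$
Condition on the type of $u$ and then on $\mathcal F_{(\rho_u,0)}$. This fixes $Z_{10}$. It also fixes $Z_{00}$, which can be computed from the types in $J(\rho_u,0)\supseteq J(0,0)$. So it fixes $\Delta_ha\ge0$. The type of $v$ retains its original law and is independent of the remaining types.

Let $\psi(c)$ be the conditional expectation of $H(Z(\rho_u,c))-H_{10}$. By (4), $\psi$ satisfies the hypothesis of Lemma 1(a), so $G=R_v^\psi\circ f_v$ is DR. Averaging first over the remaining types and then over the type of $v$, the conditional expectation of (5) equals
$$(\Delta_ha)\big[\Delta_{h'}G(Z_{10},e_v)-\Delta_{h'}G(Z_{00},e_v)\big].$$
This is nonpositive because $Z_{10}\ge Z_{00}$. The last term is symmetric, which proves (3). □

PROOF OF THEOREM 2. Thresholds are at most $1$. Seeding $S$ is therefore equivalent to using the activation functions $f_v(z)+e(v)$, where $e$ is the indicator vector of $S$.

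Let $Z^{-v}(e)$ be the final state when $z_v$ is held at $0$. It is independent of $v$'s type, and $v$ becomes active exactly when $\theta_v\le f_v(Z^{-v}(e))+e(v)$. Therefore
$$\sigma(S)=\sum_{v\in V}E\Big[A_v\big(f_v(Z^{-v}(e))+e(v)\big)\Big].\tag{6}$$
The payoff $A_v(f_v(z)+e(v))$ is DR. Proposition 1, applied to the users other than $v$, shows that each summand is DR in $e$. Restricting to $e\in\{0,1\}^V$ completes the proof. □

### 3.3 Choosing the Seed Set

Let $c=\max_v\Pr[y_v=1]$, and assume $c>0$. Seeding a maximizing user shows that $\mathrm{OPT}\ge c$.

**Theorem 3.** *Let $0<\epsilon<1-1/e$. In each case below, a randomized algorithm, polynomial in the input size and $1/\epsilon$, returns a feasible set $S$ that satisfies the stated bounds with probability at least $2/3$.*

*(a) Suppose that the laws are regular and the activation functions are DR, and that types can be sampled and $f_v,A_v$ evaluated in polynomial time. Then $\sigma(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$.*

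*(b) Suppose that the instance is tabulated and $\gamma$-bounded. Then*
$$\frac{\sigma(S)}n\ge\Big(1-\frac1e-\epsilon\Big)\Big(\frac{\mathrm{OPT}}n\Big)^{\gamma}\quad\text{and}\quad\sigma(S)\ge\Big(1-\frac1e-\epsilon\Big)\Big(\frac c{\gamma n}\Big)^{1-1/\gamma}\mathrm{OPT}.$$

For part (b) we run the greedy algorithm on a *pessimistic instance*. It has the same weights and uniform thresholds, and
$$\lambda_v^-(\theta)=\min_{\theta'\le\theta}\lambda_v(\theta'),\qquad p_v^-(t\mid\theta)=\min_{\theta'\le\theta}p_v(t\mid\theta').$$
Rating and adoption are independent given the threshold. This instance is tabulated and computable in polynomial time. It is regular, because its functions $A_v$ and $R_v^t$ are the integrals of the nonincreasing functions $\lambda_v^-(\theta)$ and $\int_0^tp_v^-(t'\mid\theta)\,dt'$.

Definition 2 and Bernoulli's inequality give, for $\theta'\le\theta$,
$$q(\theta')\ge\frac{q(\theta)}{q(\theta)+\gamma(1-q(\theta))}\ge\max\{q(\theta)^\gamma,\ q(\theta)/\gamma\}.\tag{7}$$
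The next lemma shows that the loss of a power $\gamma$ at each user costs only a single power $\gamma$ over the whole network.

**Lemma 2.** *In a $\gamma$-bounded instance, fix a seed set. Let $\pi_v$ and $\pi_v^-$ be the probabilities that $v$ adopts in the given and the pessimistic instance. Then $\pi_v^\gamma\le\pi_v^-\le\pi_v$.*

PROOF. Whether $v$ becomes active does not depend on $(\rho_v,y_v)$. Hence $\pi_v=E[\mathbf 1\{v\text{ active}\}\lambda_v(\theta_v)]$, and similarly for $\pi_v^-$. For the upper bound, use the same thresholds in both instances and couple the ratings so that $\rho_v^-\le\rho_v$.

For the lower bound, run the given instance as follows. At each step, *announce* the lowest-numbered active user $u$ not yet announced. Let $x_v$ be the influence on an inactive user $v$ from earlier announcements. If $\theta_v\in(x_v,x_v+w_{u,v}\rho_u]$, then $v$ becomes active with *parent* $u$ and *level*
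$$\ell_v=(\theta_v-x_v)/w_{u,v}\in(0,\rho_u].$$
Put $Q_v=1$ for seeds, and $Q_v=Q_u\,p_u(\ell_v\mid\theta_u)$ for a user with parent $u$. Almost surely $Q_v>0$ for every active user.

*Step 1: $E[\mathbf 1\{v\text{ active}\}/Q_v]\le1$.* We use induction on the number of users. The claim is clear for a seed.

If $v$ is not a seed, then until she becomes active the run agrees with the run on the network without $v$. Write $E'$ for expectation in that network. Integrating over the independent uniform threshold $\theta_v$ gives
$$E\Big[\frac{\mathbf 1\{v\text{ active}\}}{Q_v}\Big]=\sum_{u\ne v}w_{u,v}\,E'\Big[\frac{\mathbf 1\{u\text{ active}\}}{Q_u}\int_0^{\rho_u}\frac{d\ell}{p_u(\ell\mid\theta_u)}\Big].$$
The first factor inside $E'$ is determined by $\theta_u$ and the other users' types. Given these, the integral has expectation $\int_0^1\mathbf 1\{p_u(\ell\mid\theta_u)>0\}\,d\ell\le1$. By induction, the sum is at most $\sum_uw_{u,v}\le1$.

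*Step 2: marking.* Given all types, draw independent variables $\zeta_u\in[0,1]$ with
$$\Pr[\zeta_u\ge t]=p_u(t\mid\theta_u)^{\gamma-1}\qquad(0<t\le1).$$
For $\gamma=1$, take $\zeta_u=1$. Mark all seeds, and mark any other active user $v$ if her parent $u$ is marked and $\ell_v\le\zeta_u$. Given the types, an active user $v$ is marked with probability $Q_v^{\gamma-1}$.

Set $s_u=\min(\rho_u,\zeta_u)$ if $u$ is marked, and $s_u=0$ otherwise. A child $v$ of $u$ is marked exactly when $\ell_v\le s_u$.

*Step 3: coupling.* Draw independent pessimistic types, with thresholds $\theta_v^-$ and ratings $\rho_v^-$. We build a copy of the marked run from them, in which every marked user satisfies
$$\theta_v^-\le\theta_v\qquad\text{and}\qquad s_v\le\rho_v^- .\tag{8}$$

For an inactive user $v$, let $b_v=\sum_uw_{u,v}s_u$, summed over the announced users, so that $b_v\le x_v$. We maintain the following invariant. Given the history, the thresholds $\theta_v^-$ of the inactive users are independent and uniform on
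$$I_v=(b_v,\ b_v+1-x_v],$$
and their pessimistic ratings have not been examined. For each seed, set $\theta_v=\theta_v^-$.

When $u$ is announced, remove from each $I_v$ a bottom piece of length $w_{u,v}s_u$ and a top piece of length $w_{u,v}(\rho_u-s_u)$. The pieces are disjoint because $x_v+w_{u,v}\rho_u\le1$. Identify them, by increasing affine maps, with the levels $(0,s_u]$ and $(s_u,\rho_u]$ respectively.

If $\theta_v^-$ lies in either piece, activate $v$ with the corresponding level $\ell_v$, and set $\theta_v=x_v+w_{u,v}\ell_v$. Otherwise the remaining interval is the updated $I_v$, so the invariant is preserved. Activation at level $\ell\in(0,\rho_u]$ has conditional density $w_{u,v}/(1-x_v)$, independently across users, exactly as in the original run. User $v$ is marked precisely when $\theta_v^-$ lies in the bottom piece, and then $\theta_v^-=b_v+w_{u,v}\ell_v\le\theta_v$.

It remains to draw $(\rho_v,\zeta_v)$ for each seed and each newly active user. If she is unmarked, use fresh randomness. If she is marked, the required law satisfies
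$$\Pr[\min(\rho_v,\zeta_v)\ge t\mid\theta_v]=p_v(t\mid\theta_v)^\gamma\le p_v^-(t\mid\theta_v^-),$$
by (7) and $\theta_v^-\le\theta_v$. We can therefore draw $(\rho_v,\zeta_v)$ with this law, jointly with the unexamined rating $\rho_v^-$, so that $s_v\le\rho_v^-$. The constructed run has the correct distribution and satisfies (8).

Every marked user is active in the pessimistic instance. This follows by induction on the order of activation. For a marked user $v$ who is not a seed,
$$\theta_v^-\le\sum_uw_{u,v}s_u\le\sum_uw_{u,v}\rho_u^- ,$$
where the sums range over the marked users announced up to her activation.

*Step 4: conclusion.* By (7) and (8), a marked user has $\lambda_v^-(\theta_v^-)\ge\lambda_v(\theta_v)^\gamma$. Steps 2 and 3 therefore give
$$\pi_v^-\ge E\big[\mathbf 1\{v\text{ active}\}\,Q_v^{\gamma-1}\lambda_v(\theta_v)^\gamma\big].$$
Hölder's inequality and Step 1 now yield
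$$\pi_v\le E\big[\mathbf 1\{v\text{ active}\}Q_v^{\gamma-1}\lambda_v(\theta_v)^\gamma\big]^{1/\gamma}\,E\big[\mathbf 1\{v\text{ active}\}/Q_v\big]^{1-1/\gamma}\le(\pi_v^-)^{1/\gamma}.\qquad\square$$

PROOF OF THEOREM 3. (a) Equation (6) gives an unbiased estimator of $\sigma(S)$ with values in $[0,nc]$, computable with $n$ simulations. By Hoeffding's inequality, $O(n^2k^2\epsilon^{-2}\log(2nk))$ fresh samples per evaluation make all greedy evaluations accurate to within $\epsilon c/(2k)$, with probability at least $2/3$.

By Theorem 2 and $c\le\mathrm{OPT}$, a greedy step from a set $S'$ then gains at least $((1-\epsilon)\mathrm{OPT}-\sigma(S'))/k$. After $k$ steps the spread is at least $(1-1/e)(1-\epsilon)\mathrm{OPT}$.

(b) Apply (a) to the pessimistic instance, whose spread and optimum we denote by $\sigma^-$ and $\mathrm{OPT}^-$. By Lemma 2,
$$\sigma(S)\ge\sigma^-(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}^- .$$
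Lemma 2 and Jensen's inequality, applied to an optimal set of the given instance, give $\mathrm{OPT}^-\ge n(\mathrm{OPT}/n)^\gamma$. This proves the first bound.

By (7), $\lambda_v^-\ge\lambda_v/\gamma$, so also $\mathrm{OPT}^-\ge c/\gamma$. The geometric mean of these two lower bounds, with weights $1/\gamma$ and $1-1/\gamma$, proves the second. □

For rational $\gamma>1$, neither exponent in (b) can be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The instances of Theorem 1 have $c=1$ and gap $n^{1-1/\gamma-2\epsilon}$, which settles the second exponent. For the first, a guarantee $\sigma(S)/n=\Omega((\mathrm{OPT}/n)^{\gamma'})$ with $\gamma'<\gamma$ would give spread $\Omega(n^{1-\gamma'/\gamma-\gamma'\epsilon})$ on the positive instances. This exceeds $n^\epsilon$ when $\epsilon$ is small.

## 4. MODEL EVALUATION

We evaluate the regularity condition analytically.

**Necessity of regularity.** The following construction extends the star examples of [8, 13] by adding followers who detect a user's rating.

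**Theorem 4.** *For every irregular type law there is an acyclic network with linear activation on which $\sigma$ is not submodular, and in which exactly one user has that law. Every other user has a regular law, with deterministic $(\rho,y)$ and a threshold uniform on some interval $(0,t]$.*

PROOF. Let $v$ have the given law. Some function $F$ among $A_v$ and the $R_v^t$ is not concave. A monotone midpoint-concave function is concave, so there are $x\ge0$ and $h>0$ with $x+2h\le1$ and $\Delta_h\Delta_hF(x)>0$.

Give $v$ three in-neighbors $u_0,u_1,u_2$, with weights $x,h,h$. They have uniform thresholds and no in-neighbors, and are always blue. For $S\subseteq\{u_0,u_1,u_2\}$, let $w(S)$ be its total weight.

If $F=A_v$, the construction is complete, and $\sigma(S)=A_v(w(S))$. If $F=R_v^t$, add $N$ followers whose only in-neighbor is $v$, with weight $1$. Their thresholds are uniform on $(0,t]$, and they have $(\rho,y)=(1,1)$. Then
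$$\sigma(S)=A_v(w(S))+\frac Nt\,R_v^t(w(S)).$$
In the first case, and in the second for large $N$,
$$\sigma(\{u_0,u_1,u_2\})-\sigma(\{u_0,u_1\})>\sigma(\{u_0,u_2\})-\sigma(\{u_0\}).\qquad\square$$

**Three colors.** In a three-color instance, the mean rating of $v$ at threshold $\theta$ is
$$\bar r_v(\theta)=\lambda_v(\theta)r_v+(1-\lambda_v(\theta))\mu_v(\theta).$$
We identify functions that agree almost everywhere.

**Corollary 1.** *In a three-color instance, $\sigma$ is monotone and submodular if $\lambda_v$ and $\bar r_v$ are nonincreasing for every user. Conversely, a user for whom either function fails to be nonincreasing can be placed in an acyclic network of ordinary LT-C users so that $\sigma$ is not submodular.*

PROOF. We have $A_v(x)=\int_0^x\lambda_v$ and $R_v^1(x)=\int_0^x\bar r_v$. For $t\in(0,1]$,
$$E[\min(\rho_v,t)\mid\theta_v=\theta]=t\,\bar r_v(\theta)+\big(\min(r_v,t)-r_vt\big)\lambda_v(\theta),$$
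and both coefficients are nonnegative. So the law is regular when $\lambda_v$ and $\bar r_v$ are nonincreasing, and Theorem 2 applies.

Otherwise $A_v$ or $R_v^1$ is not concave. The construction of Theorem 4 then uses only thresholds uniform on $(0,1]$. □

**Comparison with earlier methods.** Consider a user who is green with $r_v=1/2$ when $\theta_v\le1/2$, and otherwise blue or red with equal probability. Her law is regular, since $\lambda_v$ is nonincreasing and $\bar r_v\equiv1/2$.

Conditioned on being blue, however, her threshold exceeds $1/2$. With two in-neighbors of weight $1/2$, she becomes active only if both are active. The adoption probability of a follower is then not submodular in those two seeds. So Theorem 2 does not follow by conditioning on colors and applying [13].

Now give the same user three always-blue in-neighbors of weight $1/4$. Seeding $0,1,2,3$ of them gives spread $0,\frac14,\frac12,\frac12$, whose third difference is $-\frac14$. The expected number of green users reachable from the seeds in a seed-independent random graph is a coverage function, and has nonnegative third differences. So this instance has no live edge representation.

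In the other direction, the theorem of [13] is the case $\rho_v\equiv1$ of Proposition 1 with uniform thresholds. To see this, replace each monotone submodular set function by its multilinear extension evaluated at $\min(z,1)$, which is DR. When each user has only one possible positive rating, Theorem 2 can also be derived from [13] by treating users of rating zero as inactive. The new difficulty begins with two positive ratings, as with the green and blue states of LT-C.

## 5. CONCLUSIONS AND FUTURE WORK

The submodularity theorem for LT-C does not require a user's opinion to be independent of her threshold. For independent users, regularity is the exact condition that guarantees it on every network. For tabulated $\gamma$-bounded instances with fixed rational $\gamma>1$, in which some user adopts with constant probability when seeded, the best approximation exponent is $1-1/\gamma$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

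Several questions remain. Our hard instances use color probabilities that jump at very small thresholds, and we do not know whether a constant ratio is possible when the log-odds are Lipschitz in the threshold. It would also be interesting to find a common extension of Theorem 2 and the higher-order theorem of [4]. Finally, we have not tested regularity on data. Thresholds are not observed directly, so such a test would require estimating the joint laws from cascades, perhaps along the lines of [8].
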